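# Probability of Termination for Linear Loop Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebiha, Moura and Matringe exhibited a linear loop that terminates on all rational inputs but not on all real ones. We ask how common this is. We study homogeneous loops with $n$ variables and $m$ strict conditions whose integer coefficients are rounded independent Gaussians, letting the size of the coefficients tend to infinity first. For one condition the phenomenon is typical: with probability tending to one as $n\to\infty$, the loop has a non-terminating real input, but none in a real number field of degree less than $n$. For $m$ conditions, the probability of a non-terminating rational input is asymptotic to $2^{-m}(\pi/2n)^{1/4}$. To prove this, we determine the asymptotic probability that the dominant eigenvalue of a real Gaussian matrix is real. Finally, for $m\le n$, the probability of running forever on a prescribed nonzero input is $\exp(-\Theta(m^{2/3}n^{1/3}))$.

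## 1 Introduction

A termination analyser that answers "non-terminating" asserts that some input makes the program run forever. The practical value of this answer depends on whether such an input can be supplied, and on whether it is likely to be. We study both questions for homogeneous linear loops
$$P(A,F):\qquad \textsf{while}\ (Fx>0)\ \{x:=Ax\},$$
where $A$ is an $n\times n$ matrix and $F$ is an $m\times n$ matrix. Termination is decidable over the reals [21], the rationals [3] and the integers [10].

For $m=1$, Rebiha, Moura and Matringe [17] characterized termination over $\mathbb R$ by the generalized eigenspaces of the positive eigenvalues. Their paper also makes two observations that it does not connect. First, most of the randomly generated loops in their experiments are non-terminating over $\mathbb R$. Second, a loop can be non-terminating over $\mathbb R$ and yet terminate on every rational input, so that a witness must be sought in a number field. This suggests a question: *how many of the non-terminating random loops fail only on irrational inputs?*

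We answer it for rounded Gaussian coefficients of large size. Proportions of loops are measured by the density of Definition 2.2, in which the size tends to infinity with $n$ and $m$ fixed.

**Preliminary result.** We express the densities of the different kinds of non-termination through the spectrum of a Gaussian matrix (Theorem 3.1).

**Main contributions.**

*(i)* The dominant eigenvalue of an $n\times n$ real Gaussian matrix is real with probability $(1+o(1))(\pi/2n)^{1/4}$ (Theorem 5.1). Rider and Sinclair [18] proved that this probability tends to zero, without a rate.

*(ii)* The loops that are non-terminating over $\mathbb Z$, over $\mathbb Q$, or over any fixed real number field have density $(1+o(1))2^{-m}(\pi/2n)^{1/4}$. For $m=1$, with density tending to one, the least degree of a real number field containing a non-terminating input is exactly $n$ (Corollary 5.1).

*(iii)* On a prescribed nonzero input, the loops that perform at least $k$ iterations have density
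$$\exp\big(-\Theta(m\min\{k,T\})\big),\qquad T=\max\{1,(n/m)^{1/3}\},$$
with absolute constants, for all $n\ge2$, $m\ge1$ and $1\le k\le\infty$ (Theorem 6.1). Thus the exponential decay in $k$ stops at $k\approx T$.

Section 2 fixes the model and recalls the results we use. Section 3 treats inputs in number fields, and Section 4 works out the planar case. Sections 5 and 6 prove the two asymptotic theorems. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Gaussian Matrices and Random Loop Programs

We write $G_N$ for an $N\times N$ matrix of independent standard real Gaussians, and $\chi_N(z)=\det(zI-G_N)$. The spectral radius is $\rho$, and $\rho^*$ is the largest modulus of a non-real eigenvalue (zero if there is none). The upper half-plane is $\mathbb C_+$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1.** The program $P(A,F)$ performs *at least $k$ iterations* on $x$ if all coordinates of $FA^jx$ are positive for $0\le j<k$. It is *non-terminating on $x$* if this holds for $k=\infty$. It is *non-terminating on a set* if it is non-terminating on some element of the set.

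**Definition 2.2.** Let $G=G_n$, and let $F$ be an independent $m\times n$ standard Gaussian matrix. The *density* of a property of integer loops is the limit, as $H\to\infty$, of the probability that $P(\lfloor HG\rfloor,\lfloor HF\rfloor)$ has the property. Rounding is entrywise.

Three probabilities will occur:

- $r_n$ is the probability that $G_n$ has a real eigenvalue of modulus $\rho(G_n)$.
- $s_n$ is the probability that $G_n$ has a positive eigenvalue.
- $q_{n,m}(k)$ is the probability that $P(G,F)$ performs at least $k$ iterations on a fixed $x\ne0$. By orthogonal invariance, it does not depend on $x$.

We have $s_n\to1$, because the largest real eigenvalue minus $\sqrt n$ converges in law [18, 15].

Put
$$\mathfrak e_L(z)=\sum_{j=0}^L\frac{z^j}{j!},\qquad D_L(a,b)=(b-a)\mathfrak e_L(ab),\qquad W(z)=\frac{e^{-\operatorname{Re}(z^2)}\operatorname{erfc}(\sqrt2\operatorname{Im}z)}{\sqrt{2\pi}},$$
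and let $\Delta(\zeta)=\prod_{a<b}(\zeta_b-\zeta_a)$. Expansion in principal minors gives
$$\mathbb E\chi_L(a)=a^L,\qquad \mathbb E\chi_L(a)\chi_L(b)=L!\,\mathfrak e_L(ab).\tag{1}$$

**Fact 2.1** [12, 7]. The unordered spectrum of $G_N$, with real eigenvalues $x_i$ and eigenvalues $z_1,\dots,z_k\in\mathbb C_+$, has density
$$Z_N^{-1}(8\pi)^{k/2}\,|\Delta(x,\bar z,z)|\prod_i e^{-x_i^2/2}\prod_jW(z_j),\qquad Z_N=2^{N(N+1)/4}\prod_{j\le N}\Gamma(j/2).$$
Note that $Z_N/Z_{N-2}=\sqrt{8\pi}\,(N-2)!$.

**Fact 2.2** ([9, 2], and [20] for odd $N$; see [18, §2]). With $\zeta=(\bar z_1,z_1,\dots,\bar z_k,z_k)$, the $k$-point correlation function of the eigenvalues of $G_N$ in $\mathbb C_+$ is
$$\prod_{j=1}^k(-iW(z_j))\ \operatorname{Pf}\big[D_{N-2}(\zeta_a,\zeta_b)\big]_{a,b\le2k}.\tag{2}$$

**Fact 2.3** [8]. Let $n=N+1$, and let $p_n(r)=r^Ne^{-r^2/2}/(2^{n/2-1}\Gamma(n/2))$ be the density of the length of a standard Gaussian vector in $\mathbb R^n$. Let $\Phi(\lambda,A)$ be bounded, measurable, and invariant under orthogonal conjugation of $A$. Then
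$$\mathbb E\sum_{\lambda>0\text{ eigenvalue}}\Phi(\lambda,G_n)=\frac12\int_0^\infty p_n(\lambda)\,\mathbb E\left[|\Theta_\lambda|\,\Phi\left(\lambda,\begin{pmatrix}\lambda&w^\top\\0&G_N\end{pmatrix}\right)\right]d\lambda .$$
Here $\Theta_\lambda=\det(I-G_N/\lambda)$, and $w$ is an independent standard Gaussian vector.

Set $\varphi(r)=e^{-r^2}r^{2N}/N!$. At $r=\sqrt N+s$ with $s\ge0$, the logarithmic derivative of $r^Ne^{-r^2/2}$ is $-s(1+\sqrt N/r)$. Together with Stirling's formula, this gives
$$ce^{-s^2}\le p_n(r)\le Ce^{-s^2/2},\qquad \varphi(r)\le N^{-1/2}e^{-s^2}.\tag{3}$$
It also gives, uniformly for $0\le s\le2\log N$,
$$p_n(r)\sim e^{-s^2}/\sqrt\pi,\qquad \varphi(r)\sim e^{-2s^2}/\sqrt{2\pi N}.\tag{4}$$

## 3 Inputs Over Number Fields

**Theorem 3.1.** *Fix $n\ge2$ and $m\ge1$.*

1. *Let $K$ be a fixed real number field. The loops that are non-terminating on $K^n$ have density $2^{-m}r_n$. So do those that are non-terminating on $\mathbb Z^n$.*
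2. *Let $m=1$. The loops that are non-terminating on $\mathbb R^n$ have density $s_n$. Those for which the least degree of a real number field containing a non-terminating input is exactly $n$ have density $s_n-r_n/2$.*
3. *For fixed $x\ne0$ and $1\le k\le\infty$, the loops that perform at least $k$ iterations on $x$ have density $q_{n,m}(k)$.*

We first isolate a deterministic statement, which uses the irreducibility idea of Braverman [3].

**Lemma 3.1.** *Let $A,F$ be integer matrices, with no row of $F$ zero. Suppose that the characteristic polynomial of $A$ is irreducible over a field $K\subset\mathbb R$. Suppose also that $\rho=\rho(A)$ is attained by just one real eigenvalue or just one conjugate pair. Then the following are equivalent:*

- *(a) $P(A,F)$ is non-terminating on $K^n$;*
- *(b) $P(A,F)$ is non-terminating on $\mathbb Z^n$;*
- *(c) $Av=\rho v$ and $Fv>0$ for some real vector $v$.*

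*Proof.* The eigenvalues are simple. Let $\pi_\lambda$ be the spectral projections. By irreducibility, each nonzero $x\in K^n$ is cyclic for $A$, so $\pi_\lambda x\ne0$ for every $\lambda$. The same argument for $A^\top$ shows that no row of $F$ annihilates an eigenvector. Hence no coordinate of any $F\pi_\lambda x$ vanishes.

Assume (a), with input $x$, and let $f$ be a row of $F$. If $\rho$ is not an eigenvalue, then $\rho^{-k}fA^kx=\operatorname{Re}(be^{ik\theta})+o(1)$ with $0<\theta\le\pi$. The leading term is bounded, has Cesàro mean zero and has positive mean square. It therefore falls below a negative constant infinitely often, a contradiction. So $\rho$ is an eigenvalue, $\rho^{-k}FA^kx\to F\pi_\rho x$, and $v=\pi_\rho x$ satisfies (c).

Assume (c). The open cone $\{x:F\pi_\rho x>0\}$ is nonempty, so it contains an integer point $x$. For large $j$, the input $A^jx$ is non-terminating, which gives (b). Clearly (b) implies (a). ∎

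*Proof of Theorem 3.1.* We use the density form of Hilbert's irreducibility theorem [4]. For fixed $K$, all but a proportion $o(1)$ of the integer matrices in a growing cube have characteristic polynomial with Galois group $S_n$ over $K$. The law of $\lfloor HG\rfloor$ is tight at scale $H$ and has atoms at most $H^{-n^2}$. So this property has density one.

Almost surely, the eigenvalues of $G$ are simple and nonzero, only conjugate ones share a modulus, and no row of $F$ annihilates an eigenvector. At such a pair $(G,F)$, the truth of (c) is locally constant, and so is the existence of a positive eigenvalue. Both are invariant under positive scaling. Their densities are therefore their Gaussian probabilities.

By the symmetry $G\mapsto-G$, the number $\rho(G)$ is an eigenvalue with probability $r_n/2$. Given $G$ and a corresponding eigenvector $v$, one of $\pm Fv$ is positive with probability $2^{1-m}$. Lemma 3.1 now gives part 1.

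For part 2, we may assume that the hypotheses of Lemma 3.1 hold over $\mathbb Q$ and that the Galois group is $S_n$. By [17, Theorem 3.3], a loop with one condition is non-terminating on $\mathbb R^n$ exactly when the condition is not orthogonal to the generalized eigenspace of some positive eigenvalue. Here this just means that a positive eigenvalue $\lambda$ exists. An eigenvector of suitable sign is then a non-terminating input in $\mathbb Q(\lambda)^n$, and $\mathbb Q(\lambda)$ has degree $n$.

If $[K:\mathbb Q]<n$, the Galois group over $K$ has index less than $n$ in $S_n$, and so it is transitive. Lemma 3.1 then shows that non-termination on $K^n$ is equivalent to non-termination on $\mathbb Z^n$. Thus the least degree is $1$ or $n$, and part 2 follows.

For part 3, almost surely no coordinate of any $FG^jx$ or $F\pi_\lambda x$ vanishes. This settles finite $k$, and shows that termination on $x$ persists under small perturbations. If $P(G,F)$ is non-terminating on $x$, then as in Lemma 3.1, $\rho$ is a strictly dominant simple eigenvalue and $F\pi_\rho x>0$. The convergence $\rho^{-j}FG^jx\to F\pi_\rho x$ is uniform near $(G,F)$, so non-termination persists too. ∎

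## 4 Running Example

**Example 4.1.** Take $n=2$ and $m=1$. Both eigenvalues of $G_2$ are real with probability $1/\sqrt2$ [7], so $r_2=1/\sqrt2$. They have opposite signs with probability $\mathbb P(\det G_2<0)=1/2$. By symmetry, both are positive with probability $\frac12(1/\sqrt2-\frac12)$. Theorem 3.1 gives the following densities.

| Behaviour of the loop | Density |
|---|---|
| Non-terminating on $\mathbb Z^2$ | $1/(2\sqrt2)$ |
| Terminating on $\mathbb Q^2$, non-terminating over a real quadratic field | $1/4$ |
| Terminating on $\mathbb R^2$ | $3/4-1/(2\sqrt2)$ |

The example of [17, §6] has $A=\left(\begin{smallmatrix}0&1\\1&-2\end{smallmatrix}\right)$ and $F=(1,0)$, and belongs to the middle row. So a quarter of all planar loops behave as it does. We show next that this proportion tends to one with the dimension.

## 5 The Probability of a Real Dominant Eigenvalue

**Theorem 5.1.** *As $n\to\infty$,*
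$$r_n\sim\Big(\frac{\pi}{2n}\Big)^{1/4}.$$

The proof pins a real eigenvalue at $\lambda$ and asks that no non-real eigenvalue be larger in modulus. Pinning introduces the weight $|\Theta_\lambda|$. We count real eigenvalues with alternating signs, which replaces this weight by the polynomial $\Theta_\lambda$. Three lemmas are needed.

### 5.1 Non-real Eigenvalues

**Lemma 5.1.** *Let $\lambda>0$. Under the signed measure $\Theta_\lambda\,d\mathbb P$, which has total mass one, the correlation functions of the eigenvalues of $G_N$ in $\mathbb C_+$ are given by (2), with $D_{N-2}$ replaced by*
$$D^\lambda(a,b)=D_N(a,b)-D_N(a,\lambda)(b/\lambda)^N+D_N(b,\lambda)(a/\lambda)^N.$$

*Proof.* Let $L=N-2k\ge0$ and $\beta=\prod_{j=0}^{k-1}(L+2j)!$. By Fact 2.1, the unweighted correlation function is
$$\beta^{-1}\prod_j(-iW(z_j))\,\Delta(\zeta)\,\mathbb E\prod_a\chi_L(\zeta_a).$$
Comparison with (2) gives a polynomial identity, valid for all $L\ge0$ and $k\ge1$:
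$$\Delta(\zeta)\,\mathbb E\prod_{a=1}^{2k}\chi_L(\zeta_a)=\beta\operatorname{Pf}[D_{L+2k-2}(\zeta_a,\zeta_b)].$$

Apply it to the $2k+2$ variables $(\zeta,\lambda,u)$, and take the coefficient of $u^{N+1}$. That coefficient in $D_N(a,u)$ is $a^N/N!$. Taking the Schur complement of the last $2\times2$ block, whose upper right entry becomes $\lambda^N$, we obtain
$$\lambda^{-N}\Delta(\zeta)\prod_a(\lambda-\zeta_a)\,\mathbb E\Big[\chi_L(\lambda)\prod_a\chi_L(\zeta_a)\Big]=\beta\operatorname{Pf}[D^\lambda(\zeta_a,\zeta_b)].$$
By Fact 2.1, the left side multiplied by $\beta^{-1}\prod_j(-iW(z_j))$ is the weighted correlation function.

It remains to treat $2k>N$. The top term of $\mathfrak e_N$ cancels in $D^\lambda$, so $D^\lambda$ has degree at most $N$ in each variable. It also vanishes at $b=\lambda$. Its rank is thus at most $N$, and the Pfaffian is zero, as required. ∎

**Lemma 5.2.** *Let $t_0=t_0(N)=\sqrt{(\log N)/6}$ and $\sigma\in\{0,1\}$. As $N\to\infty$, uniformly for $\lambda=\sqrt N+t$ with $t\ge t_0$,*
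$$\mathbb E\big[\Theta_\lambda^\sigma\,\mathbf 1_{\rho^*(G_N)<\lambda}\big]=\exp\left(-(1+o(1))\frac{\sqrt N\,e^{-2t^2}}{8\sqrt{2\pi}\,t^2}+o(1)\right).$$

*Proof.* **Step 1: the kernel.** Write $\mathfrak e_N(z)=g(N/z)\,z^N/N!$, where $g(u)=\sum_{j=0}^Nb_ju^j$ and $b_j=\prod_{i<j}(1-i/N)$. The $b_j$ decrease from $1$, and $b_{j-1}-b_j\le(j-1)/N$. Hence, for $|u|<1$,
$$|(1-u)g(u)|\le2,\qquad |(1-u)g(u)-1|\le\frac1{N(1-|u|)^2}.\tag{5}$$

For $|\alpha|,|\beta|>1$, put $d(\alpha,\beta)=(\beta-\alpha)g(1/(\alpha\beta))$. We have the identity
$$|\alpha\beta-1|^2-|\alpha-\beta|^2=(|\alpha|^2-1)(|\beta|^2-1)+4\operatorname{Im}\alpha\operatorname{Im}\beta .$$
Together with (5), it gives
$$|d(\alpha,\beta)|^2\le4|\alpha\beta|^2\left(1+\frac{4\max\{0,-\operatorname{Im}\alpha\operatorname{Im}\beta\}}{|\alpha\beta-1|^2}\right).\tag{6}$$

Let $a=\sqrt N\alpha$ and $b=\sqrt N\beta$ have modulus at least $\lambda$. By (6), both $d(\alpha,\lambda/\sqrt N)$ and $d(\beta,\lambda/\sqrt N)$ are $O(|\alpha\beta|)$. Passing from $\mathfrak e_N$ to $\mathfrak e_{N-2}$ also changes $d$ by $O(|\alpha\beta|)$. So the kernel, which is $D_{N-2}$ for $\sigma=0$ and $D^\lambda$ for $\sigma=1$, has the form
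$$\frac{\sqrt N(ab)^N}{N!}\,\tilde d(\alpha,\beta),\qquad \tilde d=d+O(|\alpha\beta|).$$

**Step 2: a Fredholm determinant.** Let $\Omega=\{z\in\mathbb C_+:|z|\ge\lambda\}$. Write $z=re^{i\theta}=\sqrt N\alpha$ and $y=\operatorname{Im}z$. Then $W(z)=e^{-r^2}\kappa(y)$, where
$$\kappa(y)\le C/(1+y),\qquad 2\pi y\kappa(y)\le1,\qquad 2\pi y\kappa(y)\to1\ \text{ as }y\to\infty.$$
With respect to the measure $d\nu=\sqrt N\kappa(y)\varphi(r)\,r\,dr\,d\theta$ on $\Omega$, the correlation functions are Pfaffians with $2\times2$ blocks
$$-i\begin{pmatrix}\tilde d(\bar\alpha,\bar\alpha')&\tilde d(\bar\alpha,\alpha')\\ \tilde d(\alpha,\bar\alpha')&\tilde d(\alpha,\alpha')\end{pmatrix}.$$
Let $\mathcal K$ be the finite-rank operator on $L^2(\nu)\otimes\mathbb C^2$ whose kernel is this block multiplied on the left by $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

Let $\mathcal N$ be the number of eigenvalues in $\Omega$, and put $\Pi(u)=\mathbb E[\Theta_\lambda^\sigma(1-u)^{\mathcal N}]$. Expanding in factorial moments shows that $\Pi$ is the Fredholm Pfaffian of these blocks. Its square is a Fredholm determinant [16], [18, §2.1]:
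$$\Pi(u)^2=\det(I-u\mathcal K).$$

We bound the Hilbert–Schmidt norm of $\mathcal K$. By (3) and (4),
$$J:=\int_\lambda^\infty (r^2/N)\,\varphi(r)\,r\,dr\le Ce^{-2t_0^2}=CN^{-1/3}.$$
It follows that $\int|\alpha|^2d\nu\le CJ\log N$. We also have
$$\sqrt N\kappa(y)\operatorname{Im}\alpha\le1,\qquad|\bar\alpha\alpha'-1|^2\ge c\big(N^{-1}+(\theta-\theta')^2\big).$$
Thus (6) gives
$$\|\mathcal K\|_2^2\le CJ^2\Big(\log^2N+\int_0^\pi\!\!\int_0^\pi\frac{d\theta\,d\theta'}{N^{-1}+(\theta-\theta')^2}\Big)\le CN^{-1/6}.$$

Since $|\operatorname{tr}\mathcal K^j|\le\|\mathcal K\|_2^j$ for $j\ge2$, we get $\det(I-u\mathcal K)=\exp(-u\operatorname{tr}\mathcal K+o(1))$ for $0\le u\le1$. The real polynomial $\Pi$ therefore has no zero in $[0,1]$, and $\Pi(0)=1$. Hence $\Pi(1)=\exp(-\frac12\operatorname{tr}\mathcal K+o(1))$.

**Step 3: the trace.** We have
$$\tfrac12\operatorname{tr}\mathcal K=\int-i\tilde d(\bar\alpha,\alpha)\,d\nu=\int_\lambda^\infty\varphi(r)g(N/r^2)\,r\int_0^\pi2y\kappa(y)\,d\theta\,dr+O(J\log N).$$
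The inner integral tends to $1$ uniformly in $r$. For $r=\sqrt N+s$ with $t_0\le s\le2\log N$, (5) gives $g(N/r^2)\sim\sqrt N/(2s)$. Larger $s$ contribute $o(1)$, by (3) and the bound $g\le N+1$. By (4),
$$\tfrac12\operatorname{tr}\mathcal K=(1+o(1))\int_t^\infty\frac{\sqrt N e^{-2s^2}}{2\sqrt{2\pi}\,s}\,ds+o(1).$$
Finally, $\int_t^\infty s^{-1}e^{-2s^2}ds\sim e^{-2t^2}/(4t^2)$, which proves the lemma. ∎

### 5.2 Real Eigenvalues

From now on, $n=N+1$ and $\lambda_0=\sqrt N+t_0(N)$. Let $X$ and $Y$ count the eigenvalues of $G_n$ in $(\lambda_0,\infty)$ and $(-\infty,-\lambda_0)$, respectively.

**Lemma 5.3.** *Each of the events $\{X\ge2\}$, $\{Y\ge2\}$ and $\{X\text{ and }Y\text{ are odd}\}$ has probability $O(n^{-1/3})$.*

*Proof.* Let $a=\sqrt N+s$ and $b=\sqrt N+s'$, with $s,s'\ge t_0\ge1$. By (3) and (4), the function
$$\psi(a,b)=(s+s')\sqrt{a\varphi(a)\,b\varphi(b)}$$
has integral $O(N^{-1/3})$ over $(\lambda_0,\infty)^2$.

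By Fact 2.1, the two-point function of the real eigenvalues is
$$\frac{|a-b|\,e^{-(a^2+b^2)/2}}{\sqrt{8\pi}\,(n-2)!}\,\mathbb E|\chi_{n-2}(a)\chi_{n-2}(b)|.$$
Apply the Cauchy–Schwarz inequality and (1). Since
$$e^{-a^2}\mathfrak e_{n-2}(a^2)\le\frac{\varphi(a)}{1-N/a^2}\le a\varphi(a),$$
the two-point function is at most $C\psi(a,b)$. This bounds $\mathbb EX(X-1)$, and $Y$ has the same law as $X$.

For the last event, sum over pairs of eigenvalues $a>\lambda_0$ and $-b<-\lambda_0$. Give a pair the sign $(-1)^j$, where $j$ is the number of real eigenvalues outside $[-b,a]$. The sum is the indicator that $X$ and $Y$ are both odd.

In terms of the remaining eigenvalues, this sign is that of $(-1)^n\chi_{n-2}(a)\chi_{n-2}(-b)$. It removes the absolute value inside the expectation, so by (1) the probability equals
$$\frac{(-1)^n}{\sqrt{8\pi}}\iint_{a,b>\lambda_0}(a+b)e^{-(a^2+b^2)/2}\,\mathfrak e_{N-1}(-ab)\,da\,db .$$
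The terms of $\mathfrak e_{N-1}(-ab)$ alternate in sign and increase in modulus. Hence $|\mathfrak e_{N-1}(-ab)|\le(ab)^N/N!$, and the integrand is again at most $C\psi(a,b)$ in modulus. ∎

*Proof of Theorem 5.1.* Let $\mathcal O$ be the event that an odd number of real eigenvalues of $G_n$ exceed $\max\{\lambda_0,\rho^*\}$.

Apply Lemma 5.2 in dimension $n$, with $\sigma=0$ and $t=t_0(n)$. It gives $\mathbb P(\rho(G_n)\le\lambda_0)\le\exp(-cn^{1/6}/\log n)$. Outside this event and those of Lemma 5.3, there are two cases.

- If $X=0$, then $\mathcal O$ fails and $\rho$ is not an eigenvalue.
- If $X=1$ and $Y=0$, then $\mathcal O$ holds exactly when $\rho$ is an eigenvalue, up to a null set.

Hence $r_n=2\,\mathbb P(\mathcal O)+O(n^{-1/3})$.

The indicator of $\mathcal O$ is the sum, over real eigenvalues $\lambda>\max\{\lambda_0,\rho^*\}$, of $(-1)^j$, where $j$ counts the real eigenvalues above $\lambda$. In Fact 2.3, this sign is the sign of $\Theta_\lambda$. Therefore
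$$2\,\mathbb P(\mathcal O)=\int_{\lambda_0}^\infty p_n(\lambda)\,\mathbb E\big[\Theta_\lambda\mathbf 1_{\rho^*(G_N)<\lambda}\big]\,d\lambda .$$

Change variable to $\tau=\int_\lambda^\infty p_n$. For $\lambda=\sqrt N+t$ with $t_0\le t\le\log N$, (3) and (4) give $\tau\sim e^{-t^2}/(2\sqrt\pi\,t)$. So the expectation is
$$\exp\big(-(1+o(1))\sqrt{\pi N/8}\;\tau^2+o(1)\big).$$
This remains true for $t>\log N$, where both expressions are $1+o(1)$. Since $N^{1/4}\tau(\lambda_0)\to\infty$, we conclude that
$$2\,\mathbb P(\mathcal O)\sim\int_0^\infty e^{-\sqrt{\pi N/8}\,\tau^2}d\tau=\Big(\frac\pi{2N}\Big)^{1/4}.\qquad∎$$

Combining Theorems 3.1 and 5.1 with $s_n\to1$ answers the question of the introduction.

**Corollary 5.1.** *The loops that are non-terminating over $\mathbb Z$, or over a fixed real number field, have density $(1+o(1))2^{-m}(\pi/2n)^{1/4}$ as $n\to\infty$, uniformly in $m$. For $m=1$, with density tending to one, a loop is non-terminating over a real number field of degree $n$ and terminates over every real number field of smaller degree.*

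## 6 Termination on a Prescribed Input

Even when a non-terminating rational input exists, a given input may have little chance of being one. By invariance, $q_{n,m}(\infty)$ is the expected fraction of the unit sphere on which $P(G,F)$ is non-terminating.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, for all $n,m\ge1$ and $1\le k\le\infty$,*
$$e^{-Cm\min\{k,T\}}\le q_{n,m}(k)\le e^{-cm\min\{k,T\}},\qquad T=\max\{1,(n/m)^{1/3}\}.$$

The exponent comes from a balance. Passing $T$ tests by chance costs $e^{-\Theta(mT)}$, while a real eigenvalue at $\sqrt n(1+1/T)$ costs $e^{-\Theta(n/T^2)}$. To avoid losing logarithmic factors, we need to control the whole orbit at once.

### 6.1 The Orbit of One Input

**Lemma 6.1.** *Put $\eta=1/500$. There are absolute constants $C_0\ge2$ and $c_0>0$ with the following property. Let $C_0N^{-1/3}\le\varepsilon\le1$ and $\lambda=\sqrt Ne^{2\varepsilon}$. Fix a unit vector $y$, and set $y_k=(G_N/\lambda)^ky$. Outside an event of probability at most $e^{-c_0\varepsilon^2N}\le1/(8N)$, the following hold.*

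- *(a) $|y_k|\le e^{-\varepsilon k/2}$ for all $k\ge0$.*
- *(b) The matrix with columns $y_k$, $0\le k\le1/\varepsilon$, has all its singular values in $[1/20,2]$.*
- *(c) There are a vector $h$ with $|h|^2\le2/\varepsilon$ and numbers $a_k\ge0$, with $a_k\ge10\eta$ for $k\le1/\varepsilon$, such that*
$$|\langle h,y_k\rangle-a_k|\le\tfrac\eta2e^{-\varepsilon k/4}\qquad\text{for all }k\ge0.$$

*Proof.* **Step 1: change of basis.** Orthonormalize $y,G_Ny,G_N^2y,\dots$ to obtain a basis $e_0,\dots,e_{N-1}$. Given $G_Ne_0,\dots,G_Ne_{j-1}$, the vector $e_j$ is determined and $G_Ne_j$ is standard Gaussian. So in this basis $G_N$ is an upper Hessenberg matrix $B$ with independent entries. Those on or above the diagonal are standard Gaussian, and $B_{j+1,j}$ is the length of a standard Gaussian vector in dimension $N-1-j$.

Put $\Lambda=\operatorname{diag}(e^{-\varepsilon j})$ and $M=\lambda^{-1}\Lambda^{-1}B\Lambda$, so that $y_k=\Lambda M^ke_0$. Write $M=S+R$, where
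$$Se_j=e^{-\varepsilon}\sqrt{1-(j+1)/N}\;e_{j+1}.$$

**Step 2: the remainder is small.** Fix an absolute constant $\delta\le1/100$, to be chosen in Step 4. We claim that $\|R\|\le\delta\varepsilon$ outside an event of the stated probability.

The upper triangular part $U$ of $R$ has independent centred Gaussian entries, with variances at most $e^{-2\varepsilon(j-i)}/N$. For an $N\times N$ matrix with independent centred Gaussian entries, Bandeira and van Handel [1] prove
$$\mathbb E\|U\|\le C(\sigma+\sigma_*\sqrt{\log N}).$$
Here $\sigma^2$ is the largest row or column sum of variances, and $\sigma_*^2$ is the largest variance. In our case $\sigma^2\le2/(\varepsilon N)$ and $\sigma_*^2\le1/N$. Hence $\mathbb E\|U\|\le\delta\varepsilon/4$ if $C_0$ is large.

The subdiagonal part of $R$ has norm at most $N^{-1/2}\max_j|B_{j+1,j}-\sqrt{N-1-j}|$, and $\mathbb EB_{j+1,j}$ is within $1$ of $\sqrt{N-1-j}$. Gaussian concentration, applied to both parts, gives
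$$\mathbb P(\|R\|>\delta\varepsilon)\le3Ne^{-\delta^2\varepsilon^2N/32}.$$
Since $\varepsilon^2N\ge C_0^2N^{1/3}$, the claim follows with $c_0=\delta^2/64$ and $C_0$ large.

Assume now that $\|R\|\le\delta\varepsilon$. Then $\|M\|\le e^{-\varepsilon}+\delta\varepsilon\le e^{-\varepsilon/2}$, which proves (a).

**Step 3: proof of (b).** We have $S^ke_0=e^{-\varepsilon k}\omega_ke_k$, where $\omega_k=\prod_{j=1}^k\sqrt{1-j/N}$. Both sides are read as zero for $k\ge N$. For $k\le1/\varepsilon$, we have $\omega_k^2\ge1-k^2/N\ge1/4$. So the vectors $\Lambda S^ke_0$, $k\le1/\varepsilon$, are orthogonal, with lengths in $[e^{-2}/2,1]$. Moreover,
$$M^k-S^k=\sum_{j=0}^{k-1}M^{k-1-j}RS^j.\tag{7}$$
For a coefficient vector $\xi$ supported on $0\le k\le1/\varepsilon$, this gives
$$\Big|\sum_k\xi_k(M^k-S^k)e_0\Big|\le\sum_{0\le i\le1/\varepsilon-1}\|M^iR\|\,\Big|\sum_j\xi_{i+j+1}S^je_0\Big|\le\delta|\xi|.$$
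As $\|\Lambda\|\le1$, (b) follows.

**Step 4: proof of (c).** Take $h_j=e^{-\varepsilon j}$, $p=\Lambda h$, and
$$a_k=\langle p,S^ke_0\rangle=e^{-3\varepsilon k}\omega_k.$$
The bounds on $|h|$ and $a_k$ are immediate. The $j$th coordinate of $(I-S)^\top p$ lies between $0$ and $(3\varepsilon+(j+1)/N)e^{-2\varepsilon j}$. Since $\varepsilon^2N\ge1$, we get
$$|p|\le C\varepsilon^{-1/2},\qquad|(I-M)^\top p|\le C\varepsilon^{1/2}.$$

Let $u_j=\sum_{i\ge j}S^ie_0$. The summands are orthogonal, so $|Ru_j|\le C\delta\varepsilon^{1/2}e^{-\varepsilon j}$. Summation by parts in (7) gives, for $k\ge1$,
$$(M^k-S^k)e_0=M^{k-1}Ru_0-Ru_k+(I-M)\sum_{j=1}^{k-1}M^{k-1-j}Ru_j.$$
Pairing with $p$, we find
$$|\langle h,y_k\rangle-a_k|\le C\delta(1+\varepsilon k)e^{-\varepsilon k/2}\le C\delta e^{-\varepsilon k/4}.$$
The constant $C$ does not depend on $\delta$ or $C_0$. Choosing $\delta\le\eta/(2C)$ proves (c). ∎

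### 6.2 Running Forever

**Proposition 6.1.** *If $m\le n/n_0$, where $n_0=(4C_0)^3$, then $q_{n,m}(\infty)\ge e^{-CmT}$.*

*Proof.* Let $N=n-1$ and $\varepsilon_0=2C_0(m/n)^{1/3}$, so that $C_0N^{-1/3}\le\varepsilon_0\le1/2$. We may take the input $x$ to be an independent standard Gaussian vector. Let $\Phi(A)$ be the probability, over $x$ and $F$, that $P(A,F)$ is non-terminating on $x$. This function is orthogonally invariant. As $G_n$ has at most $n$ eigenvalues, Fact 2.3 gives
$$n\,q_{n,m}(\infty)\ge\frac12\int_0^\infty p_n(\lambda)\,\mathbb E\big[|\Theta_\lambda|\Phi(A_\lambda)\big]\,d\lambda,\qquad A_\lambda=\begin{pmatrix}\lambda&w^\top\\0&G_N\end{pmatrix}.\tag{8}$$

Consider $\lambda=\sqrt Ne^{2\varepsilon}$ with $\varepsilon_0\le\varepsilon\le2\varepsilon_0$. These values fill an interval of length at least $1$. On it $n\varepsilon^2\le Cm/\varepsilon$, so $p_n(\lambda)\ge e^{-Cm/\varepsilon}$ by (3).

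Write $x=(x_0,x')$, and fix $x$ with $x_0>0$ and $x'\neq0$, an event of probability $1/2$. Apply Lemma 6.1 to $y=x'/|x'|$, and let $\mathcal G$ be its good event. By (1), $\mathbb E\Theta_\lambda=1$ and $\mathbb E\Theta_\lambda^2\le N+1\le2N$. The Cauchy–Schwarz inequality yields
$$\mathbb E\big[|\Theta_\lambda|\mathbf 1_{\mathcal G}\big]\ge1-\sqrt{2N/(8N)}=\tfrac12.\tag{9}$$

Now fix $G_N\in\mathcal G$. For a row $f=(f_0,f')$ of $F$,
$$\frac{fA_\lambda^kx}{\lambda^k|x'|}=\frac{f_0x_0}{|x'|}+\frac{f_0}{\lambda}\sum_{j<k}\langle w,y_j\rangle+\langle f',y_k\rangle .\tag{10}$$
Define the symmetric convex set
$$\mathcal C=\{v:|\langle v,y_k\rangle|\le\tfrac\eta2e^{-\varepsilon k/4}\text{ for all }k\ge0\}.$$
By (c), every $v\in h+\mathcal C$ satisfies $|\langle v,y_k\rangle-a_k|\le\eta e^{-\varepsilon k/4}$. Since $\sum_ke^{-\varepsilon k/4}\le5/\varepsilon$, such a vector $v$ has the following properties.

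- For $k\le1/\varepsilon$, we have $\langle v,y_k\rangle>0$.
- For $k>1/\varepsilon$, we have $\langle v,y_k\rangle\ge-\eta$ and $\sum_{j<k}\langle v,y_j\rangle\ge5\eta/\varepsilon$.

We impose the conditions
$$w\in\sqrt m\,h+\mathcal C,\qquad\text{and, for every row of }F,\quad f'\in h+\mathcal C,\quad f_0\ge\lambda\varepsilon/\sqrt m.\tag{11}$$
Then $w/\sqrt m\in h+\mathcal C$. For $k\le1/\varepsilon$, all terms of (10) are nonnegative and the last is positive. For $k>1/\varepsilon$, the sum is at least $5\eta-\eta>0$. So (11) forces non-termination.

It remains to bound the probability of (11). Let $\gamma$ be the standard Gaussian measure and $Z$ a standard Gaussian variable. Šidák's inequality [19] bounds the measure of an intersection of symmetric slabs from below by the product of their measures. With (a), it gives
$$\gamma(\mathcal C)\ge\prod_{k\ge0}\mathbb P\big(|Z|\le\tfrac\eta2e^{\varepsilon k/4}\big)\ge e^{-C/\varepsilon}.$$
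The last step holds because $s\mapsto-\log\mathbb P(|Z|\le\frac\eta2e^{s/4})$ is decreasing and integrable on $[0,\infty)$.

By symmetry and Jensen's inequality, $\gamma(v+\mathcal C)\ge e^{-|v|^2/2}\gamma(\mathcal C)$ for every $v$. Also,
$$\mathbb P(f_0\ge\lambda\varepsilon/\sqrt m)\ge ce^{-\lambda^2\varepsilon^2/m}\ge e^{-C/\varepsilon}.$$
The conditions in (11) are independent, so together they have probability at least $e^{-Cm/\varepsilon}$.

Inserting this bound and (9) in (8), we obtain $q_{n,m}(\infty)\ge n^{-1}e^{-CmT}$. The factor $n^{-1}$ can be absorbed, because $mT\ge n^{1/3}$. ∎

*Proof of Theorem 6.1.* Put $\varepsilon=C_0(m/n)^{1/3}$, and suppose first that $\varepsilon\le1$. Apply Lemma 6.1 with $N=n$ and $y=x/|x|$, and condition on $G$ in the good event. Let $1\le l\le\lfloor1/\varepsilon\rfloor+1$. For a row $f$ of $F$, the Gaussian vector $(\langle f,y_j\rangle)_{j<l}$ has covariance between $I/400$ and $4I$, by (b). We claim that it is positive with probability between $80^{-l}$ and $e^{-cl}$.

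For the lower bound, its density is at least $40^{-l}$ times that of $N(0,I/400)$. For the upper bound, consider the function
$$f\mapsto\sum_{j<l}\max\{0,-\langle f,y_j\rangle\}.$$
It has mean at least $cl$ and Lipschitz constant at most $2\sqrt l$. By Gaussian concentration, it vanishes with probability at most $e^{-cl}$.

The rows of $F$ are independent, and $\varepsilon^2n=C_0^3m/\varepsilon$. Therefore
$$\tfrac12\,80^{-ml}\le q_{n,m}(l)\le e^{-cml}+e^{-cm/\varepsilon}.\tag{12}$$

*Upper bound.* Take $l=\min\{k,\lfloor1/\varepsilon\rfloor+1\}$. Then (12) gives $q_{n,m}(k)\le2e^{-cm\min\{k,T\}}$. We also have $q_{n,m}(k)\le2^{-m}\le1/2$, and the geometric mean of these two bounds removes the factor $2$. If $\varepsilon>1$, then $T\le C_0$, and the bound $2^{-m}$ suffices.

*Lower bound.* If $k\le1/\varepsilon$, use (12). Otherwise $\min\{k,T\}\ge cT$, so it is enough to prove $q_{n,m}(\infty)\ge e^{-CmT}$. For $m\le n/n_0$, this is Proposition 6.1.

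Let $m>n/n_0$. Since the rows of $F$ are independent given $G$, Jensen's inequality gives
$$q_{n,m}(\infty)\ge q_{n,m'}(\infty)^{m/m'}\qquad(1\le m'\le m).$$
If $n\ge n_0$, take $m'=\lfloor n/n_0\rfloor$. Proposition 6.1 then gives $q_{n,m'}(\infty)\ge e^{-Cm'}$. If $n<n_0$, take $m'=1$. With a positive input, the event that all entries of $G$ and $F$ are positive shows that $q_{n,1}(\infty)\ge2^{-n^2-n}\ge c$. In both cases $q_{n,m}(\infty)\ge e^{-Cm}$, as required. ∎

## 7 Discussion

The papers [21, 3, 17, 10] decide termination for individual loops, and Neumann and Tembo [14] study robust instances with real coefficients. Theorem 6.1 of [17] places a witness in the field generated by the positive eigenvalues. Corollary 5.1 shows that, for a typical loop with one condition, no field of degree less than $n$ would do. The distribution used for the experiments in [17] is not specified there, and we do not claim to reproduce their table.

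The choice of model matters. Dubickas and Sha [6] proved that almost all monic integer polynomials of fixed degree and large height have a dominant root. For matrices with independent Gaussian entries, a real dominant root is instead rare in high dimension.

The closest result to Theorem 5.1 is that of Rider and Sinclair [18], who proved the Gumbel law for the spectral radius and deduced $r_n\to0$. Real dominant eigenvalues are nevertheless frequent in simulations, a phenomenon called the Saturn effect. Xu and Zeng [24] studied it through large and moderate deviations. In 2026, Marquis [13] still described the speed of decay of $r_n$ as not well understood. Theorem 5.1 gives the speed and the constant. The probability of having no real eigenvalue at all is much smaller, and was studied in [11].

Our use of a Hilbert–Schmidt estimate in Lemma 5.2 follows [18]. Counting real eigenvalues with signs, so as to remove absolute values from determinants, is the spin-variable method of Tribe and Zaboronski [22]. The rate requires more than the separate limit laws for real and non-real eigenvalues. It needs the gap probability with a real eigenvalue pinned, uniformly far below the Gumbel window.

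The closest work to Theorem 6.1 is by Dessertaine and Bouchaud [5], who studied how long the orbit of a random matrix stays in a half-space. For symmetric Gaussian matrices, they conjectured a crossover at time $n^{2/3}$ and a polynomially small probability of staying forever. For independent entries, they reported the decay $2^{-k}$ numerically. Theorem 6.1 proves that exponential decay in this case ends at time of order $n^{1/3}$, and identifies the order of the exponent at all later times. The reduction in Step 1 of Lemma 6.1 is classical; see Trotter [23] for the symmetric case. Combining a Gaussian shift with Šidák's inequality is a standard device in persistence estimates.

## 8 Conclusions

For rounded Gaussian coefficients of large size, a high-dimensional loop with one condition behaves very differently on three sets of inputs. It fails on some real input with probability tending to one. It fails on some rational input with probability asymptotic to $(\pi/32n)^{1/4}$. It fails on a prescribed nonzero input with probability $\exp(-\Theta(n^{1/3}))$.

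We have not shown that $-n^{-1/3}\log q_{n,1}(\infty)$ converges. We have also not treated coefficients of bounded size, such as random signs, where the exact Gaussian formulas used here are unavailable.
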